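# Critical Angles for Directional Newton Methods at Singular Zeros

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The convergence theorem of Levin and Ben-Israel for directional Newton methods needs a lower bound on the gradient. That bound is removed here for three classes of functions, while the directions may still keep a fixed angle with the gradient. For real analytic $f$, unbiased random directions within any angle $\theta<60^\circ$ give convergence to a zero with probability tending to 1 as the starting point approaches a zero, however singular. The constant $60^\circ$ is best possible. For solvable equations with $0\prec mI\preceq f''\preceq MI$, the sharp angle for global convergence with arbitrary directions is $\arctan\sqrt{3m/M}$. For nonnegative $C^2$ functions, the local critical angle is determined at every zero where the Hessian is nonzero. Systems of equations are treated as an application.

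*Key words and phrases.* Directional Newton method, singular zeros, critical angle, random directions

*Mathematics Subject Classification.* Primary 65H05, 65H10; Secondary 32B20, 49M15

## 1 Introduction

Let $f$ be a real function on an open set $\Omega\subset\mathbb R^n$. A **directional Newton method** seeks a solution of
$$f(x)=0\tag{1}$$
by one-dimensional Newton steps along chosen directions $d^k$,
$$x^{k+1}:=x^k+h^k,\qquad h^k:=-\frac{f(x^k)}{\nabla f(x^k)\cdot d^k}\,d^k .\tag{2}$$
Let $\theta_k\in[0,90^\circ)$ be the angle between $\nabla f(x^k)$ and the line spanned by $d^k$. Levin and Ben-Israel [11, Theorem 1] proved convergence for $f\in C^2$ when $\|f''\|\le M$ on the ball $\|x-x^1\|\le\|h^0\|$, the angles $\theta_k$ do not increase, and
$$2M|f(x^0)|\le\|\nabla f(x^0)\|^2\cos^2\theta_0 .\tag{3}$$
Argyros [1] weakened (3) by means of a center-Lipschitz constant. Polyak and Tremba [16] treat damped steps under a lower bound on the derivative.

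Near a **singular zero**, where $f$ and $\nabla f$ both vanish, (3) may fail however good the starting point is. For example, strict inequality in (3) forces $f(x^0)f(x^0+2h^0)<0$, which is impossible for a sum of squares.

For $\theta_k=0$, (2) is Polyak's step [15]. It has been analyzed under convexity [15], [2], under sharp growth and semismoothness [3], and, interlaced with gradient steps, under fourth-order growth and convexity [6]. The question here is how large an angle can be allowed once (3) is dropped. The answer depends on how the directions are chosen.

- **Unbiased random directions.** Every angle below $60^\circ$ gives local convergence with high probability, at every zero of every real analytic function (Theorem 1). The angle $60^\circ$ does not.
- **Arbitrary directions.** If $0\prec mI\preceq f''\preceq MI$ and (1) is solvable, the sharp angle for global convergence is $\arctan\sqrt{3m/M}$ (Theorem 2). At a zero of a nonnegative $C^2$ function with nonzero Hessian, the critical angle is $90^\circ$, $\arctan\sqrt{3m/M}$ or $0$, where now $m,M$ are the extreme positive eigenvalues of the Hessian (Theorem 3).

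Systems of equations are considered in § 5. Appendix A constructs the potential function used in Theorem 1.

Unlike the theorem of [11], Theorem 1 assumes analyticity and its constants are not explicit. It is false for general $C^\infty$ functions. For arbitrary directions, the critical angle is not determined here at singular zeros where $f$ changes sign or the Hessian vanishes.

**Notation:** Norms are Euclidean, and $B(p,r)$ is a closed ball. We put $\ell(t):=\log(1/|t|)$, with $t\ell(t):=0$ at $t=0$. *Subanalytic* means globally subanalytic, that is, definable in the real field with restricted analytic functions [7]. An analytic function restricted to a finite union of compact boxes in its domain, and extended by zero, is subanalytic.

## 2 Geometry of a directional Newton step

Let $f(x)\ne0$ and $g:=\nabla f(x)\neq0$. A direction not orthogonal to $g$ can be scaled to the form $d=g/\|g\|+w$ with $w\perp g$. We call $w$ the **deviation**. With $\rho:=|f(x)|/\|g\|$,
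$$h=-\frac{f(x)}{\|g\|}\Big(\frac g{\|g\|}+w\Big),\qquad \|w\|=\tan\theta,\qquad\|h\|^2=\rho^2(1+\|w\|^2).\tag{4}$$
If $f$ is a quadratic form and $w$ is random with mean zero, Euler's identity $x\cdot g=2f(x)$ gives
$$\mathbb E\|x+h\|^2=\|x\|^2-(3-\mathbb E\|w\|^2)\rho^2 .$$
This is the source of the constant $3=\tan^260^\circ$. A general analytic function has no Euler identity. The following lemma, proved in Appendix A, supplies a substitute.

**Lemma 1.** *Let $f:\mathbb R^n\to\mathbb R$ be subanalytic. There is a subanalytic function $\delta:\mathbb R^n\to(0,1/e]$, possibly discontinuous, with the following property. For each $p$, with $\Lambda:=\ell(\delta(p))$, there is a $C^1$ function $V$ on $B(p,\delta(p))$ such that $V(p)=0$, $\nabla V(p)=0$ and*
$$V(x)\ge\tfrac12\|x-p\|^2,\tag{5a}$$
$$\|\nabla V(x)-\nabla V(y)\|\le\big(\ell(\|x-y\|)+\Lambda\big)\|x-y\|,\tag{5b}$$
$$|\nabla f(x)\cdot\nabla V(x)-f(x)\ell(f(x))|\le\Lambda|f(x)|,\tag{5c}$$
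*the last wherever $f$ is differentiable.*

The logarithms in (5b) and (5c) both have coefficient exactly 1. This is what makes the angle in Theorem 1 sharp.

## 3 Random near gradient methods

Write $g^k,w^k,\rho_k$ for the quantities of § 2 at step $k$. The deviations may be random, and $\mathbb E_k$ denotes expectation given $w^0,\dots,w^{k-1}$. If $f(x^k)=0$, the sequence stays at $x^k$. Whenever a step is taken, we require
$$\|\mathbb E_kw^k\|\le K\|g^k\|^2,\qquad\mathbb E_k\|w^k\|^2\le\sigma^2+K\|g^k\|^2 .\tag{6}$$
The directions are **unbiased** if $\mathbb E_kw^k=0$. Unbiased directions with $\theta_k\le\theta$ satisfy (6) with $K=0$ and $\sigma=\tan\theta$. The terms with $K$ also admit arbitrary directions with angles bounded away from $90^\circ$, as in [11], wherever the gradient is bounded away from zero.

**Theorem 1.** *Let $f$ be real analytic on $\Omega$, let $X\subset\Omega$ be compact, and let $K\ge0$ and $\sigma^2<3$. There are $\varepsilon,\gamma\in(0,1)$ with the following property. Let $x^0\in X$ satisfy $|f(x^0)|\le\varepsilon$, and let the directions satisfy (6). Then, with probability at least $1-|f(x^0)|^\gamma$:*

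*(a) All iterates are defined and lie in $B(x^0,|f(x^0)|^\gamma)$.*

*(b) They converge to a zero $x^*$ of $f$, and $\|x^k-x^*\|=O(k^{-\gamma})$.*

*(c) If $\nabla f(x^*)\ne0$, then $\|x^k-x^*\|=O(q^{2^k})$ for some $q<1$.*

**Note.** The number $q$ and the implied constants may depend on the run. For nonrandom directions satisfying (6), the conclusions hold with certainty.

**Proof.** Enlarge $X$ to a finite union of compact boxes in $\Omega$. Let $D\subset\Omega$ be another such union containing $X$ in its interior. Choose $L,M\ge1$ with $\|\nabla f\|\le L$ and $\|f''\|\le M$ on $D$. Apply Lemma 1 to $f|_D$ extended by zero. We may assume that $f$ has a zero in $X$ and that $f(x^0)\ne0$.

Put $\eta:=(3-\sigma^2)/6\in(0,\frac12]$. Call a point with $f\ne0$ and $g\neq0$ **slow** if $\|g\|\le\rho^{1-\eta}$, and **fast** otherwise. In Parts 1–4, the constants $C$ and a sufficiently large integer $b$ depend only on $f,X,D,K,\sigma$.

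**Part 1. A step from a slow point.**
Let $p\in X$ be a zero, and take $\delta=\delta(p)$, $\Lambda$, $V$ from Lemma 1. Extend $V$ by the constant $\delta^2/2$ outside its ball. Let $0<s:=\|x-p\|\le\delta^b$. Then $\ell(s)\ge b\Lambda\geq b$, and by (5b),
$$\|\nabla V(x)\|\le s(\ell(s)+\Lambda)\le\delta .\tag{7}$$
Suppose $f(x)\ne0$. Since $|f(x)|\le Ls$, (5c) and (7) give
$$\|g\|\,s\,(\ell(s)+\Lambda)\ge|f(x)|\,(\ell(s)-\log L-\Lambda).$$
Hence, for $b$ large,
$$g\ne0\quad\text{and}\quad\rho\le2s .\tag{8}$$
For every $h$ with $\|h\|\ge\rho$,
$$V(x+h)\le V(x)+\nabla V(x)\cdot h+\tfrac12\|h\|^2(\ell(\rho)+\Lambda+1).\tag{9}$$
If $x+h\in B(p,\delta)$, this follows by integrating (5b). Otherwise $\|h\|\ge\delta/2$. By (7) and $\ell(\rho)\ge8$, the right side is then at least $2\|h\|^2\ge\delta^2/2$.

Now let $x=x^k$ be slow. Then $\ell(f(x))\ge(2-\eta)\ell(\rho)$ and $\|g\|^2\le\rho$. By (4), (5c), (6) and (7),
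$$\mathbb E_k\,\nabla V(x)\cdot h^k\le-\rho^2\big((2-\eta)\ell(\rho)-\Lambda-K\big),\qquad
\tfrac12\mathbb E_k\|h^k\|^2\le\rho^2(2-3\eta+K\rho).$$
Insert these in (9), and use $\rho\ell(\rho)\le1$ and $\ell(\rho)\ge b\Lambda-1$. For $b$ large,
$$\mathbb E_kV(x^{k+1})\le V(x^k)-\rho_k^2\big(2\eta\ell(\rho_k)-C\Lambda\big)\le V(x^k)-\rho_k^2 .\tag{10}$$

**Part 2. Choice of the center $p$.**
For $x\in X$ define
$$\psi(x):=\inf\Big(\{1\}\cup\{\|x-p\|:\ p\in X,\ f(p)=0,\ \|x-p\|<\delta(p)^{4b}\}\Big).$$
If $x$ tends to a zero $p\in X$, then $\psi(x)\to0$, because $\delta(p)>0$. By compactness, the subanalytic function
$$t\mapsto\sup\{\psi(x):x\in X,\ |f(x)|\le t\}$$
tends to $0$ as $t\downarrow0$. By its Puiseux expansion, it is less than $t^{\gamma_0}$ for some $\gamma_0>0$ and all small $t>0$. For small $\varepsilon$ we can therefore fix a zero $p\in X$ such that $R:=\|x^0-p\|^{1/4}$ satisfies
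$$R<\delta(p)^b,\qquad R<|f(x^0)|^{\gamma_0/4}.\tag{11}$$
By (7), $V(x^0)\le R^4$.

**Part 3. The slow phase.**
We use the stopped supermartingale argument of stochastic stability theory [9]. Let $T\le\infty$ be the first index at which $x^k$ is outside $B(p,R)$, is a zero, or is fast. By (8), all earlier steps are defined. By (10),
$$V(x^{\min(k,T)})+\sum_{j<\min(k,T)}\rho_j^2$$
is a nonnegative supermartingale. By the maximal inequality, it stays below $R^2/2$ with probability at least $1-2R^2$. On that event, by (5a),
$$x^k\in B(p,R)\ \text{ for all finite }k\le T,\qquad\sum_{k<T}f(x^k)^2\le L^2R^2 .\tag{12}$$

**Part 4. The fast phase.**
This part adapts the recursion of [11]. Suppose that $T<\infty$ and that $x^T\in B(p,R)$ is fast. Put $\alpha_k:=M|f(x^k)|/\|g^k\|^2$. By (8),
$$\alpha_T<M\rho_T^\eta\le M(2R)^\eta,$$
which is below $1/64$ for small $\varepsilon$. Call step $k$ *successful* if $1+\|w^k\|^2\le\alpha_k^{-1/2}$. For $x^k\in D$, (6) and Markov's inequality bound the conditional probability of failure by $(4+KL^2)\alpha_k^{1/2}$.

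A successful step has $\|h^k\|\le\alpha_k^{3/4}\|g^k\|/M$. If $\alpha_k\le1/64$ and the step lies in $D$, then
$$\|g^{k+1}\|\ge\tfrac12\|g^k\|,\qquad|f(x^{k+1})|\le\tfrac M2\|h^k\|^2,\qquad\alpha_{k+1}\le2\alpha_k^{3/2}\le\tfrac14\alpha_k .\tag{13}$$
By induction, consecutive successful steps from $x^T$ have total length at most $C\alpha_T^{3/4}$, and so do remain in $D$. Summing over the index of the first failure, all steps succeed with conditional probability at least $1-C\alpha_T^{1/2}$. In that case $|f(x^{T+j})|\le C4^{-j}\alpha_T$ for all $j$.

Combine this with (11) and (12). For suitably small $\gamma$ and $\varepsilon$, there is an event $G$ of probability at least $1-|f(x^0)|^\gamma$ on which:

- claim (a) holds and all iterates lie in $D$;
- $\sum_k f(x^k)^2\le1$;
- if any iterate is fast, then $f(x^k)\to0$ geometrically.

**Part 5. Proof of (b).**
Parts 1–4 also apply to the compact set $D$ in place of $X$, with some exponent $\gamma'$. Let $T_j$ be the first index with $x^k\in D$ and $|f(x^k)|\le2^{-j}$. Conditionally on the history up to $T_j$, the later directions again satisfy (6). So, for large $j$, the probability that $T_j<\infty$ and a later iterate leaves $B(x^{T_j},2^{-j\gamma'})$ is at most $2^{-j\gamma'}$. By the Borel–Cantelli lemma, almost surely this happens for only finitely many $j$.

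On $G$ we have $T_j\le4^j$. Thus, almost surely on $G$,
$$\|x^k-x^l\|\le2\cdot2^{-j\gamma'}\qquad\text{for all large }j\text{ and all }k,l\ge4^j .$$
The iterates converge with error $O(k^{-\gamma'/2})$. The limit is a zero because $f(x^k)\to0$. Decrease $\gamma$ so that $\gamma\le\gamma'/2$.

**Part 6. Proof of (c).**
Suppose that $\nabla f(x^*)\ne0$ and that no iterate is a zero. Then late iterates are fast, so on $G$ the residuals decay geometrically. By (6), Markov's inequality and the Borel–Cantelli lemma, almost surely on $G$ we have $1+\|w^k\|^2\le k^2$ for large $k$. Therefore, with $C$ depending on the run,
$$\|h^k\|\le Ck|f(x^k)|,\qquad|f(x^{k+1})|\le Ck^2f(x^k)^2 .$$
The numbers $u_k:=4Ck^2|f(x^k)|$ tend to $0$, and eventually satisfy $u_{k+1}\le u_k^2$ and $\|h^k\|\le u_k$. This proves (c). □

**Example 1. (The constant 3 is sharp)** Let $f(x)=\|x\|^2$ and $n\ge2$. By (4),
$$\|x^{k+1}\|=\frac{\|x^k\|}{2\cos\theta_k}.\tag{14}$$
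Unbiased directions with $\theta_k=60^\circ$ satisfy (6) with $\sigma^2=3$, and they keep $\|x^k\|$ constant.

**Remark.** Analyticity cannot be replaced by smoothness. The $C^\infty$ function $e^{-1/x^2}(2+\sin x^{-3})$ has critical points with positive values accumulating at its zero $0$. At these points (2) is undefined.

A natural choice of $d^k$ is the projection of the gradient on a random $j$-dimensional subspace, which costs only $j$ directional derivatives. The next result shows that about a quarter of the dimensions is the right number.

**Corollary 1.** *Let $1\le j\le n$. Let $d^k$ be the orthogonal projection of $\nabla f(x^k)$ on a uniformly distributed $j$-dimensional subspace, drawn independently at each step.*

*(a) If $4j>n+6$, Theorem 1 applies for every real analytic $f$.*

*(b) If $4j\le n$, $f(x)=\|x\|^2$ and $x^0\ne0$, then $\|x^k\|\to\infty$ almost surely.*

**Proof.** Given the past, $\tan^2\theta_k$ is distributed as a quotient $\chi^2_{n-j}/\chi^2_j$ of independent variables. In case (a), $j\geq3$ and its mean is $(n-j)/(j-2)<3$. By symmetry, $\mathbb E_kw^k=0$.

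In case (b), $\mathbb E\cos^2\theta_k=j/n\le1/4$. Strict Jensen's inequality gives $\mathbb E\log(4\cos^2\theta_k)<0$. Apply the law of large numbers to the logarithm of (14). □

## 4 Arbitrary directions in a cone around the gradient

If the deviations may be biased, the permitted angle depends on $f$. We begin with a global theorem with explicit constants.

**Theorem 2.** *Let $f\in C^2(\mathbb R^n)$ have a zero and satisfy $mI\preceq f''\preceq MI$, where $m>0$. Let $p$ be its minimizer. Let $f(x^0)>0$, and suppose that $\tan\theta_k\le t$ for all $k$, where*
$$c:=\tfrac12\big(3-Mt^2/m\big)>0 .$$
*Put $U(x):=\frac M2\|x-p\|^2+f(x)$. Then:*

*(a) All iterates are defined, $f(x^k)\ge0$, and $U(x^{k+1})\le U(x^k)-cf(x^k)$.*

*(b) If $f(p)=0$, then $x^k\to p$, and*
$$U(x^{k+1})\le\Big(1-\frac{cm}{M+m}\Big)U(x^k).\tag{15}$$

*(c) If $f(p)<0$, the iterates converge to a zero of $f$, and*
$$f(x^{k+1})\le\frac{M(1+t^2)}{4m|f(p)|}\,f(x^k)^2 .$$

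**Note.** If $f(x^0)<0$ and $x^0\ne p$, then $f(x^1)>0$ by strong convexity, and the theorem applies from $x^1$.

**Proof.**

**Part 1. Proof of (a).**
Let $x=x^k$ with $f(x)>0$. Since $f(p)\le0$, we have $g:=\nabla f(x)\ne0$. Let $v$ be the projection of $g$ on the line of $d^k$. Then
$$h=-f(x)v/\|v\|^2,\qquad\|g-v\|\le t\|v\| .$$
Since $f(x)+g\cdot h=0$, we have $0\le f(x+h)\le\frac M2\|h\|^2$. Consequently
$$U(x+h)-U(x)\le\frac{Mf(x)}{\|v\|^2}\,\big[f(x)-v\cdot(x-p)\big]-f(x).\tag{16}$$
The function $\phi(y):=f(y)-v\cdot(y-p)$ is $m$-strongly convex, and $\nabla\phi(x)=g-v$. Hence
$$\phi(x)\le\min\phi+\frac{\|g-v\|^2}{2m}\le\phi\Big(p+\frac vM\Big)+\frac{t^2\|v\|^2}{2m}\le\frac{\|v\|^2}2\Big(\frac{t^2}m-\frac1M\Big).$$
Substitution in (16) proves (a).

**Part 2. Proof of (b) and (c).**
If $f(p)=0$, then $f(x)\ge\frac m2\|x-p\|^2$. So $U\le(1+M/m)f$, and (15) follows from (a).

If $f(p)<0$, then (a) gives $\sum f(x^k)<\infty$. Strong convexity gives $\|g^k\|^2\ge2m|f(p)|$. By (4), $\sum\|h^k\|<\infty$, so the iterates converge to a zero. The last estimate follows from $f(x^{k+1})\le\frac M2\|h^k\|^2$. □

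**Example 2. (The angle is sharp)** Let $f=\frac12(mx_1^2+Mx_2^2)$ and $30^\circ\le\varphi<45^\circ$. Put
$$x^k:=(2\cos2\varphi)^{-k}\Big(\frac{\cos\varphi}{\sqrt m},\ (-1)^k\frac{\sin\varphi}{\sqrt M}\Big).$$
Then $f(x^k)+\nabla f(x^k)\cdot(x^{k+1}-x^k)=0$, so this is a run of (2). By symmetry, its angle does not depend on $k$.

At $\varphi=30^\circ$ the run is a 2-cycle with $\tan^2\theta=3m/M$. For $\varphi>30^\circ$ it is unbounded. Its angle is continuous in $\varphi$ and tends to $90^\circ$ as $\varphi\to45^\circ$. Thus every angle above $\arctan\sqrt{3m/M}$ occurs in an unbounded run.

If $m<M$, such an angle can be chosen below $60^\circ$, and the run can be scaled to start arbitrarily near $0$. Now choose between the two directions at that angle by a fair coin. Every finite part of the unbounded run has positive probability. So Theorem 1(a) cannot hold with probability 1 in general.

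We turn to functions that need not be convex. Call $\theta\in[0,90^\circ)$ **safe** at a zero $p$ if the following holds for every neighborhood of $p$: all runs with $\theta_k\le\theta$ that start close enough to $p$ are defined, stay in that neighborhood, and converge to a zero. The **critical angle** $\theta^*$ is the supremum of the safe angles, or $0$ if there are none. If $f\in C^2$ and $\nabla f(p)\ne0$, the recursion (13) gives $\theta^*=90^\circ$.

**Theorem 3.** *Let $f$ be $C^2$ and nonnegative near a zero $p$. Let $A:=f''(p)$ have rank $r\ge1$, with smallest and largest positive eigenvalues $m$ and $M$. Call $p$ a Morse–Bott zero if the zeros near $p$ form a $C^1$ manifold of dimension $n-r$. Then:*

*(a) At a Morse–Bott zero with $r=1$, $\theta^*=90^\circ$.*

*(b) At a Morse–Bott zero with $r\ge2$, $\theta^*=\arctan\sqrt{3m/M}$.*

*(c) If $p$ is not a Morse–Bott zero, $\theta^*=0$.*

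*For $\theta<\theta^*$ the convergence is R-linear. For $\theta>\theta^*$ there are 2-cycles arbitrarily near $p$ with both angles below $\theta$.*

**Proof.** Take $p=0$ and write $x=(u,z)\in\ker A\times\operatorname{range}A$. By the implicit function theorem, $\nabla_zf=0$ defines near $0$ a $C^1$ graph $z=\zeta(u)$, with $\zeta(0)=0$ and $D\zeta(0)=0$. Nearby zeros are minima, so they lie on this graph. Hence $p$ is a Morse–Bott zero exactly when $f$ vanishes on the graph near $0$.

**Part 1. Convergence below the stated angle.**
In cases (a) and (b), put $y:=z-\zeta(u)$ and $f_0(y):=\frac12y\cdot Ay$. Both $f$ and $\nabla f$ vanish on the graph. Therefore, as $x\to0$,
$$f(x)=f_0(y)+o(\|y\|^2),\qquad\nabla f(x)=Ay+o(\|y\|).$$
Fix $\theta<\theta'$, both below the stated angle. Near $0$, a direction $d$ within $\theta$ of $\nabla f(x)$ is within $\theta'$ of $Ay$. So is its projection $d_z$ on $\operatorname{range}A$. The step has length $O(\|y\|)$. Since $D\zeta(0)=0$, the new value of $y$ is
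$$y^+=\bar y+o(\|y\|),\qquad\bar y:=y-\frac{f_0(y)}{Ay\cdot d_z}\,d_z,$$
uniformly in $d$.

Use the norm $\|y\|_*:=(\frac M2\|y\|^2+f_0(y))^{1/2}$. If $r=1$, then $\bar y=y/2$. If $r\ge2$, apply (15) to $f_0$ on $\operatorname{range}A$. In both cases, $\|y^+\|_*\le\lambda\|y\|_*$ near $0$, for a fixed $\lambda<1$. By induction, a run starting close to $0$ has total length $O(\|x^0\|)$ and converges R-linearly to a point of the graph.

**Part 2. A criterion for cycles.**
Let $e$ be a unit vector with $Ae=Me$. Suppose that $x_j\to0$ and $a_j:=f(x_j)>0$. Put $\epsilon_j:=\sqrt{2a_j/M}$, and suppose that
$$\nabla f(x_j)/(M\epsilon_j)\to v,\qquad v\perp e .\tag{17}$$
Uniformly for bounded $s$,
$$\nabla f(x_j+s\epsilon_je)=M\epsilon_j\,(v+se+o(1)).\tag{18}$$
So the functions $s\mapsto f(x_j+s\epsilon_je)/a_j$ tend to $1+s^2$ in $C^1$ on bounded intervals. Their Newton maps $N_j$ tend to $N(s)=(s^2-1)/(2s)$ uniformly near $\pm1/\sqrt3$.

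The map $N$ exchanges these two points, and $N(N(s))-s$ has derivative 3 there. By the intermediate value theorem, for large $j$ the maps $N_j$ have 2-cycles tending to $\pm1/\sqrt3$. These are cycles of (2) with direction $e$. By (18), the tangents of both their angles tend to $\sqrt3\,\|v\|$.

**Part 3. Cycles above the stated angle.**
In case (b), choose a unit vector $e'\perp e$ with $Ae'=me'$, and let $x_j=e'/j$. Then (17) holds with $v=\sqrt{m/M}\,e'$.

In case (c), choose $x_j\to0$ on the graph with $a_j>0$. Then $\nabla f(x_j)=\|\nabla f(x_j)\|e_j$ for some unit vector $e_j\in\ker A$. For each fixed $t>0$,
$$0\le f(x_j-t\sqrt{a_j}\,e_j)=a_j-t\sqrt{a_j}\,\|\nabla f(x_j)\|+o(a_j).$$
Hence $\limsup\|\nabla f(x_j)\|/\sqrt{a_j}\le1/t$ for every $t$, and (17) holds with $v=0$. Part 2 now completes both cases. □

For instance, $f=x_1^2+x_2^4$ tolerates no positive angle at the origin when the directions are arbitrary. With unbiased directions it tolerates every angle below $60^\circ$, in the sense of Theorem 1.

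## 5 Systems of equations

To avoid inverting the Jacobian $J$ of a system $F(x)=0$, where $F:\Omega\to\mathbb R^l$, it was proposed in [11, § 5] to apply (2) to
$$f(x):=\|F(x)\|^2=0 .\tag{19}$$
It was observed there that (3) may fail near a solution. Since $f''(p)=2J(p)^TJ(p)$ at a solution $p$, Theorems 1 and 3 give the following.

**Corollary 2.** *(a) If $F$ is real analytic, Theorem 1 and Corollary 1(a) apply to (19), with no condition on $l$ or on the rank of $J$.*

*(b) Let $F\in C^2$ and $F(p)=0$, and let $J(p)$ have exactly $r\ge2$ positive singular values $s_1\ge\dots\ge s_r$. If the solutions near $p$ form a $C^1$ manifold of dimension $n-r$, then $\tan\theta^*=\sqrt3\,s_r/s_1$. Otherwise $\theta^*=0$.* □

**Example 3. (Rosenbrock's function)** Poor behavior of directional methods is reported in [11] for Rosenbrock's system. In two variables it is $F=(1-x_1,\ 10(x_1-x_2^2))$. At the solution $(1,1)$, the matrix $J^TJ$ has trace 501 and determinant 400. Thus $s_1/s_2\approx25.01$, and the critical angle is only about $3.96^\circ$.

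## Appendix A: Construction of the potential

**Note.** The idea of extending a tangent vector field stratum by stratum, while controlling logarithmic derivatives along it, comes from the Lipschitz stratifications of Mostowski [13] and Parusiński [14]. Stratifications were applied to subgradient sequences in [10] and [4]. Here the field must also be a gradient and have the exact leading terms in (5).

Throughout, $C$, $c$ and the constants in $O(\cdot)$ depend only on the subanalytic data, and not on $p$ or on the parameter $\Gamma$ below.

### A.1 Two consequences of the preparation theorem

We use analytic cell decomposition and the inequality $\dim(\bar A\setminus A)<\dim A$; see [7]. We also use the preparation theorem of [14] and [12], in the form of [5, Theorem 2.4].

*Given finitely many subanalytic functions of $(y,t)\in\mathbb R^j\times\mathbb R$, there is a finite partition of $\mathbb R^{j+1}$ into graphs $t=\zeta(y)$ and bands $\zeta_1(y)<t<\zeta_2(y)$ over subanalytic bases, where a bound may be infinite. Each band has a center $\vartheta(y)$ whose graph does not meet it. On the band, each given function has the form*
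$$g=\psi_0\,U(\psi_1,\dots,\psi_\nu),\qquad\psi_l=a_l(y)\,|t-\vartheta(y)|^{q_l}.\tag{A1}$$
*All the functions of $y$ are subanalytic, and $q_l\in\mathbb Q$. The map $(\psi_1,\dots,\psi_\nu)$ is bounded, and $U$ is analytic and nonzero near the closure of its image.*

The first consequence is known; compare [8].

**Lemma 2.** *For subanalytic $g:\mathbb R^j\to\mathbb R$ there is a closed subanalytic set $Y$ of dimension less than $j$, off which $g$ is analytic, has locally constant sign, and satisfies $\|\nabla g\|\le C|g|/\operatorname{dist}(\cdot,Y)$.*

**Proof.** In (A1), $(t-\vartheta)\partial_t\psi_l=q_l\psi_l$. Hence $|t-\vartheta|\,|\partial_tg|\le C|g|$ on each band. Let each coordinate in turn play the role of $t$. Take for $Y$ the closure of the union of the graph cells, the graphs of the centers, and the points where $g$ is not analytic or its sign is not locally constant. □

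Let $\tau\in\{0,1\}$ and $\Gamma\ge1$. A function $\phi(s)$ has **type** $(\tau,\Gamma)$ if it has constant sign ($+$, $-$ or $0$) near $s=0$, is differentiable at $0$, and satisfies
$$|\phi'(0)-\tau\phi(0)\ell(\phi(0))|\le\Gamma|\phi(0)| .$$
Curves in the next lemma are defined near $0$ and differentiable at $0$.

**Lemma 3.** *For each finite subanalytic family $\mathcal G$ on $\mathbb R^j\times\mathbb R^n$ there is a finite subanalytic family $\mathcal G'$ on $\mathbb R^j$ with the following property. Suppose all members of $\mathcal G'$ have type $(\tau,\Gamma)$ along a curve $y(s)$. Then every $x\in\mathbb R^n$ is the point $x(0)$ of a curve $x(s)$ such that all members of $\mathcal G$ have type $(\tau,C\Gamma)$ along $(y(s),x(s))$.*

**Proof.** By induction it suffices to treat $n=1$. Prepare $\mathcal G$. Let $\mathcal G'$ consist of the indicators of the bases, all functions $\zeta,\zeta_1,\zeta_2,\vartheta,a_l$, and the functions $g(y,\zeta(y))$ for the graph cells. Extend each by zero.

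Consider the cell containing $(y(0),x)$. The curve $y(s)$ stays in its base, because the indicator has constant sign. If the cell is a graph, take $x(s)=\zeta(y(s))$. If it is a band, put $z:=x-\vartheta(y(0))\neq0$ and
$$x(s):=\vartheta(y(s))+z\,e^{\tau s\ell(z)} .$$
By continuity at $0$, the curve stays in the band.

Since $\ell$ turns products into sums, each $\psi_l$ has type $(\tau,\Gamma)$. For $l\ge1$, both $\psi_l$ and $\psi_l\ell(\psi_l)$ are bounded, so the derivative of $\psi_l$ is $O(\Gamma)$. Thus the factor $U$ has derivative $O(\Gamma)$, and its modulus lies between positive constants. It therefore has type $(\tau,C\Gamma)$, and so does $g$. □

### A.2 A filtration of $\mathbb R^n$

We shall choose closed subanalytic sets $\emptyset=A_0\subset\dots\subset A_N=\mathbb R^n$ such that each $S_i:=A_i\setminus A_{i-1}$ is an analytic manifold, together with finite subanalytic families $\mathcal G_i$ containing $f$. Put
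$$r_i:=\min\{1,\operatorname{dist}(\cdot,A_i)\},\qquad r_0:=1 .$$
For $x\in S_i$, let $P(x)$ be the orthogonal projector on the tangent space of $S_i$, and let $Q(x):=I-P(x)$. A vector $v$ is **$(\tau,\Gamma)$-good** at $x\in S_i$ if it is tangent to $S_i$ and
$$|D(g|_{S_i})(x)\,v-\tau g(x)\ell(g(x))|\le\Gamma|g(x)|\qquad\text{for all }g\in\mathcal G_i .$$

**Lemma 4.** *These choices can be made so that, for some $c_0\in(0,\frac14]$:*

*(a) Each $x$ in the tube $\mathcal T_i:=\{r_i<c_0r_{i-1}\}$ has a unique nearest point $\pi_i(x)$ in $A_i$, and it lies in $S_i$. The map $\pi_i$ is smooth, with $\|D\pi_i\|\le2$ and $\|D^2\pi_i\|\le C/r_{i-1}$. On $S_i$, $D\pi_i=P$.*

*(b) On $S_i$, the members of $\mathcal G_i$ are smooth, have locally constant sign, and include the entries of $P$. For tangent $v$, they satisfy $|D(g|_{S_i})v|\le C|g|\,\|v\|/r_{i-1}$.*

*(c) Let $x\in S_i$ and $y\in A_{i-1}$, and let $v$ be $(\tau,\Gamma)$-good at $y$. Then there is a $(\tau,C\Gamma)$-good vector $v'$ at $x$ with*
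$$v'=v+\tau\ell(\|x-y\|)(x-y)+O(\Gamma\|x-y\|).$$

**Proof.** We work downwards, starting from $\mathbb R^n$ and the family $\{f\}$, and number the sets at the end.

A subanalytic set $A$ of dimension $j$ is a disjoint union of a set of smaller dimension and finitely many *sheets*. A sheet is, after a permutation of coordinates, the graph of an analytic subanalytic map $\varphi$ with bounded derivative over an open set $O\subset\mathbb R^j$. To see this, split the regular part of $A$ according to which $j\times j$ minor of the tangent space is largest in modulus. Then decompose into cells with those $j$ coordinates first. Cramer's rule bounds the derivatives.

Given the current closed set $A=A_i$, choose one sheet $\Sigma$. Form $\mathcal G_i$ by adding the entries of its tangent projector, extended by zero, to the current family. Choose a closed subanalytic $Y\subset\mathbb R^j$ of dimension less than $j$ that contains:

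- the boundary of $O$;
- the projection of $\Sigma\cap\overline{A\setminus\Sigma}$;
- the sets of Lemma 2 for the functions $g(u,\varphi(u))$, $g\in\mathcal G_i$, and for the first and second partial derivatives of $\varphi$, all extended by zero.

Let $S_i$ be the part of $\Sigma$ over $O\setminus Y$. It is open in $A$, so $A_{i-1}:=A\setminus S_i$ is closed. This set has one sheet of dimension $j$ fewer. The process therefore terminates.

Let $x=(u,\varphi(u))\in S_i$. The segment from $u$ to a nearest point of $Y$ lifts to a Lipschitz path in $S_i$ whose limit lies in $A_{i-1}$. Hence $R:=r_{i-1}(x)\le C\operatorname{dist}(u,Y)$, and (b) follows from Lemma 2. Also, $\varphi$ is defined on $B(u,cR)$, and there
$$\|D^k\varphi\|\le CR^{1-k},\qquad k=1,2,3 .$$
After dilation by $1/R$, the set $A_i$ is, in a ball of fixed radius about $x$, a single graph with uniformly bounded derivatives up to order three. The tubular neighborhood theorem gives (a).

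Finally, apply Lemma 3 to the following functions of $(y,x)$: the members $g(x)$ of $\mathcal G_i$, the indicator of $x\in S_i$, and the differences $x_l-y_l$. Pass $\mathcal G_i\cup\mathcal G'$ on to the next stage, so that every later family contains $\mathcal G'$.

To prove (c), realize $v$ by a curve in the stratum of $y$, and lift that curve by Lemma 3. The lift stays in $S_i$, and its velocity $v'$ is good. With $z=x-y$,
$$v'_l-v_l=\tau z_l\ell(z_l)+O(\Gamma|z_l|).$$
Since $|z_l|\log(\|z\|/|z_l|)\le\|z\|$, this proves (c). □

### A.3 One logarithmic term for each stratum

Put $Q_m(y):=Q(\pi_m(y))$ for $y\in\mathcal T_m$, and $Q_m(y):=I$ elsewhere. For $s>0$, put
$$\lambda_m(y,s):=\log\frac{r_{m-1}(y)+s}{r_m(y)+s}\ge0 .$$

**Lemma 5.** *For all $y$ and $s>0$,*
$$\lambda_m(y,s)\,\|Q(y)(I-Q_m(y))\|\le C .\tag{A2}$$
*Moreover, there are nonnegative functions $W_m\in C^1(\mathbb R^n)$, vanishing with their gradients on $A_m$, such that*
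$$W_m\ge\tfrac12r_m^2\big(\log(r_{m-1}/r_m)-C\big)\quad\text{off }A_m,\tag{A3}$$
$$\nabla W_m(x)-\nabla W_m(y)=\lambda_m(y,s)\,Q_m(y)(x-y)+O(s),\qquad s=\|x-y\|>0 .\tag{A4}$$

**Proof.** The left side of (A2) vanishes unless $y\in\mathcal T_m\setminus A_m$. In that case, let $v$ be tangent at $\pi_m(y)$, with $\|v\|=r_{m-1}(y)$. By Lemma 4(b), $v$ is $(0,C)$-good. By Lemma 4(c), it is within $Cr_m(y)$ of a tangent vector at $y$. So the norm in (A2) is at most $Cr_m/r_{m-1}$, while $\lambda_m\le\log(r_{m-1}/r_m)$. This proves (A2).

The distance to a closed set is comparable to a function $\Delta_0$, smooth off the set, with $\|D^k\Delta_0\|\le C_k\Delta_0^{1-k}$ [17, Ch. VI, Theorem 2]. Apply this to $A_{m-1}$. Let $\Delta$ be a small multiple of $\Delta_0/(1+\Delta_0)$, or a small constant if $m=1$. Then
$$c\,r_{m-1}\le\Delta\le\tfrac12c_0r_{m-1},\qquad\|\nabla\Delta\|\le C,\qquad\|D^2\Delta\|\le C/r_{m-1}.$$
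Choose $\Phi\ge0$, smooth on $(0,\infty)$, equal to $\frac12t^2\ell(t)+\frac14t^2$ for $0\le t\le\frac12$ and to $0$ for $t\ge1$. Define
$$W_m:=\Delta^2\Phi(r_m/\Delta)\ \text{ off }A_{m-1},\qquad W_m:=0\ \text{ on }A_{m-1}.$$
Then $W_m=O(r_{m-1}^2)$ and $\nabla W_m=O(r_{m-1})$. Hence $W_m\in C^1$, and (A3) follows from the definition.

To prove (A4), put $R:=r_{m-1}(y)$ and fix a small constant $\epsilon>0$.

*Case 1: $s\ge\epsilon R$.* Both gradients are $O(s)$, and $\lambda_m=O(1)$.

*Case 2: $s<\epsilon R$ and $r_m(y)\ge2\epsilon R$.* On the segment from $y$ to $x$, both $r_m$ and $r_{m-1}$ are comparable to $R$. So the Hessian of $W_m$ is bounded there, and again $\lambda_m=O(1)$.

*Case 3: $s<\epsilon R$ and $r_m(y)<2\epsilon R$.* On $B(y,2\epsilon R)$ we have $r_m\le\Delta/2$. With $z(x):=x-\pi_m(x)$,
$$\nabla W_m=z\log\frac R{\|z\|}+\Big[z\log\frac\Delta R+\frac{\|z\|^2}{2\Delta}\nabla\Delta\Big].$$
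The bracket has bounded derivative. Put $a:=r_m(y)+s$, and split the first term as
$$z\log(R/a)+z\log(a/\|z\|).$$
We have $\|z(x)-z(y)\|\le3s$. The second summand changes by $O(s)$: if $r_m(y)\le6s$ both its values are $O(s)$, and otherwise its derivative in $z$ is bounded between $z(y)$ and $z(x)$.

For the first summand, Lemma 4(a) gives
$$z(x)-z(y)=Q_m(y)(x-y)+O(sa/R).$$
Since $(a/R)\log(R/a)\le1$ and $\log(R/a)=\lambda_m(y,s)+O(1)$, (A4) follows. □

### A.4 Proof of Lemma 1

We use this case of Whitney's extension theorem [17, Ch. VI, Theorem 4]. *Let $\nu$ be a vector field on a closed set $Z$ such that, for $x,x'\in Z$,*
$$\|\nu(x)\|\le H_0,\qquad\|\nu(x)-\nu(x')\|\le H_0\|x-x'\|,\qquad|\nu(x)\cdot(x'-x)|\le H_0\|x-x'\|^2 .\tag{A5}$$
*Then there is $E\in C^1(\mathbb R^n)$, with $CH_0$-Lipschitz gradient, such that $E=0$ and $\nabla E=-\nu$ on $Z$.*

Let $p\in S_i$ and $R:=r_{i-1}(p)$. Let $\beta(p)$ be the least of the numbers $1/e$, $R$ and $|g(p)|^{\pm1}$, where $g\in\mathcal G_i$ and $g(p)\ne0$. Then $\beta$ is a positive subanalytic function. Put
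$$\Gamma:=\ell(\beta(p)),\qquad B_k:=B(p,\,4^{i-k-1}c_0R),\quad k=i,\dots,N .$$
We write $\frac12B_k$ for the concentric ball of half the radius. Note that $B_i\subset\mathcal T_i$.

We construct functions $E_k$ on $B_i$, with $C\Gamma$-Lipschitz gradients, such that
$$V_k:=\sum_{m=i}^k(W_m+E_m)\quad\text{has a }(1,C\Gamma)\text{-good gradient on }A_k\cap B_k .\tag{A6}$$

**Part 1. The first stratum.**
Let $E_i(x):=\|\pi_i(x)-p\|^2$. Its Hessian is bounded on $B_i$. At $x\in A_i\cap B_i$, the vector $\nabla V_i(x)=2P(x)(x-p)$ is tangent and has length $O(R)$. So it is $(0,C)$-good.

Integrate Lemma 4(b) along the image under $\pi_i$ of the segment from $p$ to $x$. This shows that $|\ell(g(x))|\le C\Gamma$ whenever $g\in\mathcal G_i$ and $g(x)\ne0$. Thus (A6) holds for $k=i$.

**Part 2. Comparison with a good vector.**
Assume (A6) for some $k$, and write $\xi:=\nabla V_k$. By (A4), for $x,y\in B_i$ and $s=\|x-y\|$,
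$$\xi(x)-\xi(y)=H(x-y)+O(\Gamma s),\qquad H:=\sum_{m=i}^k\lambda_m(y,s)Q_m(y).\tag{A7}$$
The sum of the coefficients telescopes:
$$\mu:=\sum_{m=i}^k\lambda_m(y,s)=\log\frac{r_{i-1}(y)+s}{r_k(y)+s}.$$
By (A2) and the symmetry of $H$,
$$\|H\|\le\mu,\qquad Q(y)H=\mu Q(y)+O(1),\qquad HQ(y)=\mu Q(y)+O(1).\tag{A8}$$

Let $k<N$ and $x\in S_{k+1}\cap\frac12B_k$. Let $y$ be a nearest point to $x$ in $A_k$. Since $p\in A_k$, we have $y\in B_k$. The vector $x-y$ is normal to the stratum through $y$, and $\mu=\ell(s)+O(\Gamma)$. Hence (A7) and (A8) give
$$\xi(x)=\xi(y)+\ell(s)(x-y)+O(\Gamma s).$$
Compare this with Lemma 4(c), applied to $\xi(y)$. It follows that there is a $(1,C\Gamma)$-good vector $v$ at $x$ with
$$\|\xi(x)-v\|\le C\Gamma r_k(x).\tag{A9}$$
By Lemma 4(b), $P(x)\xi(x)$ is then also $(1,C\Gamma)$-good. The normal component $\nu:=Q\xi$ satisfies
$$\|\nu\|\le C\Gamma r_k\quad\text{on }A_{k+1}\cap\tfrac12B_k .\tag{A10}$$

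**Part 3. The normal component is Lipschitz.**
Keep $x$ and $v$ as above, and write $\pi=\pi_{k+1}$. Let $x'\to x$ in $S_{k+1}$, and put $s=\|x'-x\|$. Then
$$\nu(x')-\nu(x)=Q(x)\big(\xi(x')-\xi(x)\big)-D^2\pi(x)[x'-x,\xi(x)]+o(s).$$
By (A7) and (A8) with base point $x$, the first term is $\mu Q(x)(x'-x)+O(\Gamma s)$. Here $\mu$ stays bounded as $s\to0$, and $Q(x)(x'-x)=o(s)$.

In the second term, replacing $\xi(x)$ by $v$ costs $O(\Gamma s)$, by (A9) and Lemma 4(a). By the symmetry of second derivatives, $D^2\pi(x)[\,\cdot\,,v]$ is the derivative of $P$ along $v$. This is $O(\Gamma)$, because $v$ is good and the entries of $P$ are bounded members of $\mathcal G_{k+1}$. Thus
$$\limsup_{x'\to x}\frac{\|\nu(x')-\nu(x)\|}{\|x'-x\|}\le C\Gamma .\tag{A11}$$

**Part 4. Removal of the normal component.**
We verify (A5) on $Z:=A_{k+1}\cap B_{k+1}$, with $H_0=C\Gamma$. Let $x,x'\in Z$ and $s=\|x-x'\|$. If $s\ge c_0r_k(x)/4$, then (A10) suffices.

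Otherwise $\pi$ maps the segment from $x$ to $x'$ onto a path in $S_{k+1}$ of length at most $2s\le\|x-p\|$. This path lies in $\frac12B_k$, so (A11) gives the second inequality of (A5). The third follows from (A10) and
$$\|Q(x)(x'-x)\|\le Cs^2/r_k(x),$$
which is Taylor's formula for $\pi$.

Let $E_{k+1}$ be the resulting Whitney extension. Then $\nabla V_{k+1}=P\xi$ on $Z$. This proves (A6) for $k+1$.

**Part 5. Conclusion.**
Put $V:=V_N$ and $\delta:=\beta^a$, where $a$ is a large integer independent of $p$. Then $\Lambda=a\Gamma$ and $B(p,\delta(p))\subset\frac12B_N$. Every summand of $V$ vanishes at $p$ together with its gradient.

Inequality (5c) follows from (A6), since $A_N=\mathbb R^n$ and $f$ belongs to every family. Inequality (5b) follows from (A7) and (A8), since $\mu\le\ell(s)+\log2$.

Finally, let $x\in B(p,\delta(p))$. For $k>i$, $E_k$ and its gradient vanish at $\pi_i(x)$, so $|E_k(x)|\le C\Gamma r_i(x)^2$. All $W_m$ are nonnegative. By (A3) for $m=i$,
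$$V(x)\ge\|\pi_i(x)-p\|^2+\tfrac12(a-C)\Gamma\,r_i(x)^2\ge\|\pi_i(x)-p\|^2+\|x-\pi_i(x)\|^2\ge\tfrac12\|x-p\|^2$$
for $a$ large. This is (5a). □
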